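# Critical Exponents for Finitely Based Feedback Control of Stochastic Reaction-Diffusion Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a reaction term may grow before the reduction of a stochastic control problem to finitely many Fourier modes breaks down. We study the Neumann problem on a $d$-dimensional cube, with spatially smooth additive noise in every mode and costs of quadratic growth. The source is convex, vanishes for $u\le-1$ and equals $u^p$ for $u\ge1$. The optimal cost is finite for every $p>1$. We prove that a locally bounded feedback on finitely many modes can prevent blow-up almost surely if and only if $p\le 1+2/d$. For $p<1+2/d$, one-layer networks combined with an explicit feedback on two modes approach the optimal cost. If the controller may be any measurable functional of the past of finitely many modes, the threshold moves to $1+2/(d-1)$. Below this value the optimal cost is approached, and above it every such controller fails.

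> A controller that is implemented on a computer sees only finitely many modes of the solution. In a medium that can ignite, noise creates hot spots that are too narrow to be resolved by these modes. We ask whether a hot spot must show itself in the observed modes before it explodes. The answer depends on the growth of the source, on the dimension, and on how the controller may use the past.

## I. Introduction

Let $T>0$ and $\Lambda=(0,\pi)^d$. We study the controlled equation

$$\mathrm du_t=[\Delta u_t+f(u_t)+\mathfrak g_t]\,\mathrm dt+\sigma\,\mathrm dW_t,\qquad t\in[0,T],\tag{1}$$

with Neumann boundary conditions and initial value $u_0$. Here $W$ is a cylindrical Wiener process on $L^2(\Lambda)$. The control $\mathfrak g$ should minimize

$$J(\mathfrak g)=\mathbb E\Big[\int_0^T\!\Big(\int_\Lambda l(t,x,u_t(x))\,\mathrm dx+\frac\nu2\|\mathfrak g_t\|_{L^2}^2\Big)\mathrm dt+\int_\Lambda m(x,u_T(x))\,\mathrm dx\Big].\tag{2}$$

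Stannat, Vogler and Wessels [1] approach this problem through *finitely based* feedbacks, which observe and act on finitely many modes. Their universal approximation theorem, proved in detail in [2], says that one-layer networks of this type come arbitrarily close to the optimal cost. It assumes a continuous optimal feedback of linear growth, and the examples in [1] are dissipative.

We ask how far this theorem extends when $f$ grows like $u^p$, so that the control also has to prevent blow-up. The bounded networks of [1] then fail for every $p>1$. The real question is whether *any* finitely based controller works. The answer involves

$$p_1=1+\frac2d,\qquad p_2=1+\frac2{d-1}\quad(p_2=\infty\text{ if }d=1),$$

which are the Fujita and Brezis–Turner exponents, see [3]. Under the assumptions of Section II we obtain the following picture.

| | Locally bounded feedback | Arbitrary use of the past |
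|---|---|---|
| $p<p_1$ | optimal cost is approached | optimal cost is approached |
| $p=p_1$ | blow-up can be prevented | optimal cost is approached |
| $p_1<p<p_2$ | blow-up with positive probability | optimal cost is approached |
| $p>p_2$ | blow-up with positive probability | blow-up with positive probability |

The negative statements hold for every number of modes, and hence for every network architecture. The positive statements do not assume that an optimal control exists.

Scaling suggests both exponents. A spike of height $M$ has width $M^{-(p-1)/2}$ and lifetime $M^{1-p}$, so it carries the mass $M^{1-d(p-1)/2}$. This mass tends to zero exactly when $p>p_1$. It is small compared with a Brownian increment over the same lifetime exactly when $p>p_2$.

Universal approximation of optimal feedbacks on Hilbert spaces has been developed further in [4], starting from classical solutions of the Hamilton–Jacobi–Bellman equation. Finite dimensional stabilization of stochastic parabolic equations is treated in [5, 6]. Additive noise is known to cause blow-up [7], and limits to the prevention of blow-up by spatially localized controls were found in [8]. The closest idea that we know is due to Mazenc, Praly and Dayawansa [9]. They showed for ordinary differential equations that a finite time escape which is invisible in the output obstructs output feedback stabilization. For the deterministic heat equation, it is classical that $p_1$ is the critical exponent for blow-up of the $L^1$ norm [10, 3]. We are not aware of an earlier threshold for the finitely based control of (1).

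Our proofs adapt the gradient estimate of Friedman and McLeod [10], the concave truncation of Brezis, Cazenave, Martel and Ramiandrisoa [11], and Gyöngy's mimicking theorem [12, 13]. Switching through increasing gains is a familiar device from adaptive control.

Section II fixes the setting and Section III states the results. Section IV proves the negative statements. Section V constructs controls that prevent blow-up, and Section VI shows that they can be added at arbitrarily small cost. A maximum principle argument is deferred to the Appendix.

## II. Admissible and Finitely Based Controls

We identify functions on $\Lambda$ with functions that are even and $2\pi$-periodic in each variable. The symbol $C^r$ denotes the space of such functions of class $C^r$. Let $(e_k)_{k\in\mathbb N_0^d}$ be the cosine basis, $S_n=\operatorname{span}\{e_k:|k|_\infty\le n\}$, and $P_n$ the orthogonal projection onto $S_n$. We write $\|\cdot\|$ for the $L^2$ norm and $\langle\phi\rangle=\pi^{-d}\int_\Lambda\phi$. The following assumptions hold throughout.

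- **(A1)** $p>1$, and $f\in C^\infty(\mathbb R)$ is convex, with $f=0$ on $(-\infty,-1]$ and $f(u)=u^p$ on $[1,\infty)$. In particular $f,f'\ge0$.
- **(A2)** $u_0\in C^\infty$, and $\sigma e_k=\sigma_ke_k$, where $\sigma_k>0$ decays faster than every power of $|k|$.
- **(A3)** $\nu>0$, and $l,m\ge0$ are continuous, with $cu^2-C\le l,m\le C(1+u^2)$ for some $c,C>0$.

Put

$$Z_t=e^{t\Delta}u_0+\int_0^te^{(t-s)\Delta}\sigma\,\mathrm dW_s,\qquad(\mathcal Dh)_t=\int_0^te^{(t-s)\Delta}h_s\,\mathrm ds.$$

The paths of $Z$ lie in $C([0,T];C^r)$ for every $r$. Equation (1) means $u=Z+\mathcal D(f(u)+\mathfrak g)$.

A progressively measurable control belongs to $\mathbb A$ if $\mathbb E\int_0^T\|\mathfrak g_t\|^2\mathrm dt<\infty$ and (1) has an adapted solution that is almost surely continuous on $[0,T]\times\overline\Lambda$. We set $J=\infty$ outside $\mathbb A$, and $J^*=\inf_{\mathbb A}J$.

**Example 1 (Full observation).** The Nemytskii feedback $\mathfrak g_t=-f(u_t)$ gives $u=Z$. Hence $J^*<\infty$ for every $p$. The spatially constant feedback $\mathfrak g_t=-\max_xf(u_t(x))$ gives $u\le Z$ and is admissible too. Thus one actuator always suffices to prevent blow-up, and the obstructions below come from the observation.

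**Definition 2.** A *finitely based control with memory* is a rule

$$\mathfrak g_t=\Gamma(t,P_nu_{\cdot\wedge t}),$$

where $n\in\mathbb N$ and $\Gamma:[0,T]\times C([0,T];S_n)\to S_n$ is Borel. It is *locally bounded* if $\Gamma$ is bounded on bounded sets. It is a *finitely based feedback* if it has the form $G(t,P_nu_t)$. The rule *prevents blow-up* if, on some filtered probability space, the closed loop equation has an adapted solution which almost surely is continuous on $[0,T]\times\overline\Lambda$ and satisfies $\int_0^T\|\mathfrak g_t\|^2\mathrm dt<\infty$.

A rule that does not prevent blow-up has infinite cost.

Fix a Lipschitz, non-polynomial activation function. As in [1], let $\mathbb U$ consist of the feedbacks $\psi(t,\eta^r(P_nu))$, where $n$ and $r$ are arbitrary. Here $\psi:[0,T]\times S_n\to S_n$ is a one-layer network, and $\eta^r$ is the radial projection onto the $L^2$ ball of radius $r$. These feedbacks are bounded and Lipschitz. We write $\mathbb U_B$ for those with $\sup_{t,u}\|G(t,u)\|_\infty\le B$.

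## III. Main Results

**Theorem 3 (Feedback controls).** *Assume (A1)–(A3).*

1. *If $p>p_1$, no locally bounded finitely based control prevents blow-up, with or without memory. No element of $\mathbb U$ prevents blow-up, for any $p>1$.*
2. *If $p\le p_1$, there are locally Lipschitz feedbacks $H^B$, $B\ge1$, which observe and act only on the modes $1$ and $\cos x_1$, such that $G+H^B$ prevents blow-up for every $G\in\mathbb U_B$.*
3. *If $p<p_1$, then*
$$\inf_{B\ge1}\ \inf_{G\in\mathbb U_B}J(G+H^B)=J^*.\tag{3}$$

The feedback $H^B$ is itself a one-layer ReLU network. It has countably many neurons, of which only finitely many are active on any bounded set.

**Theorem 4 (Controls with memory).** *Assume (A1)–(A3).*

1. *If $p>p_2$, no finitely based control with memory prevents blow-up.*
2. *If $p<p_2$, there are controls with memory $H^B$, $B\ge1$, which observe and act only on the constant mode, such that (3) holds.*

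For example, let $d=2$ and $2<p<3$. Every continuous finitely based feedback then has infinite cost, whereas controls with memory approach the finite value $J^*$.

## IV. Blow-Up Under Finitely Based Controls

### A. Spikes of small mass

Fix $q$ with $\max\{1,p-1\}<q<p$, and set

$$\rho(x)=\sum_{i=1}^d(1-\cos x_i),\qquad\varphi_\delta=\big(\delta+(q-1)\rho\big)^{-1/(q-1)}.$$

The function $\varphi_\delta$ is a spike at the corner $x=0$. Since all functions are even, neither noise nor control can move it. The following lemma is proved in the Appendix.

**Lemma 5.** *For every $K\ge1$ there is $\delta_K>0$ with the following property. Let $\delta\le\delta_K$ and $t_*\le3\delta/(q-1)$. Suppose that $\zeta\in C([0,t_*];C^r)$ and $v\in C^1([0,t_*];C^r)$ for all $r$, and that*

$$\partial_tv=\Delta v+f(v+\zeta),\qquad v_0=\varphi_\delta,\qquad\|\zeta_t\|_{C^2}\le K.$$

*Then $M(t)=v(t,0)$ satisfies $M\ge4$ and $\dot M\ge M^q/2$. Moreover,*

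$$0<v\le\min\{M,\bar v\},\qquad\text{where }\ \bar v:=\max\Big\{4,\big(\tfrac{q-1}2\rho\big)^{-1/(q-1)}\Big\}.$$

It is essential that $\bar v$ does not depend on $K$.

Let $P$ be either $0$ or $P_n$, and let $Q=I-P$. Denote by $\tilde u$ the maximal continuous solution of

$$\tilde u=Z+\mathcal DQf(\tilde u),\tag{4}$$

and by $\tilde\tau$ its blow-up time, with $\tilde\tau=\infty$ if it exists on $[0,T]$. Both are functions of the path $Z$. Note that $P\tilde u=PZ$, and that $PZ$ and $QZ$ are independent.

**Proposition 6.** *Let $p>p_1$. For almost every path of $PZ$, the event*

$$\tilde\tau<T,\qquad\sup_{t<\tilde\tau}\|\tilde u_t\|_{L^1}<\infty$$

*has positive conditional probability. If $p>p_2$, this remains true with the additional requirement*

$$\int_0^{\tilde\tau}\|f(\tilde u_t)\|_{L^1}^2\,\mathrm dt<\infty.\tag{5}$$

*If $P=0$, then $\mathbb P(\tilde\tau<T)>0$ for every $p>1$.*

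*Proof.* Let $p>p_1$ and take $q>p_1$. Since $\rho\ge c|x|^2$ on $\Lambda$, the number $L=\|\bar v\|_{L^1}$ is finite. Fix the path $PZ$ and set

$$K=\sup_t\|PZ_t\|_{C^2}+L\,\|P\|_{L^1\to C^2}+2.$$

Let $t_0=T/2$, and choose $\delta\le\delta_K$ with $3\delta/(q-1)<T/2$.

*Step 1: The noise creates the spike.* On $[0,t_0]$ define

$$\bar u_t=PZ_t+Q\big[(1-t/t_0)u_0+(t/t_0)\varphi_\delta\big],\qquad\bar Z=\bar u-\mathcal DQf(\bar u).$$

Then $P\bar Z=PZ$, and $\bar u$ solves (4) with $\bar Z$ in place of $Z$. For $t\ge t_0$ put $Q\bar Z_t=e^{(t-t_0)\Delta}Q\bar Z_{t_0}$.

The path $Q\bar Z$ belongs to the support of $QZ$ in $C([0,T];C^2)$. Indeed, the support of a centered Gaussian measure is the closure of its Cameron–Martin space. As all $\sigma_k$ are positive, this space contains every smooth path that starts at $0$ and involves only finitely many modes in the range of $Q$.

The map $Qf$ is Lipschitz on bounded subsets of $C^2$. Therefore the solution of (4) on $[0,t_0]$ depends continuously on $Z$ in this norm. Consequently, with positive conditional probability, $\tilde\tau>t_0$ and

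$$\xi_t:=e^{(t-t_0)\Delta}Q(\tilde u_{t_0}-\varphi_\delta)+QZ_t-e^{(t-t_0)\Delta}QZ_{t_0}$$

satisfies $\|\xi_t\|_{C^2}\le1$ on $[t_0,T]$. We work on this event.

*Step 2: The spike explodes.* For $t_0\le t<\tilde\tau$, let $v$ solve $\partial_tv=\Delta v+f(\tilde u)$ with $v_{t_0}=\varphi_\delta$. By (4),

$$\zeta:=\tilde u-v=PZ-Pv+\xi.$$

Parabolic regularity gives the smoothness required in Lemma 5.

Whenever $\|v_t\|_{L^1}\le L$, we have $\|\zeta_t\|_{C^2}\le K-1$. This is the case at $t_0$. Conversely, Lemma 5 gives $\|v_t\|_{L^1}\le L$ as long as $\|\zeta\|_{C^2}\le K$ and $t-t_0\le3\delta/(q-1)$. By continuity, both bounds hold up to the smaller of $\tilde\tau$ and $t_0+3\delta/(q-1)$.

Since $\dot M\ge M^q/2$ and $M(t_0)^{1-q}=\delta$, it follows that $\tilde\tau\le t_0+2\delta/(q-1)<T$. This proves the first claim. If $P=0$, then $\zeta=\xi$. The same argument then works with $K=2$ and without the $L^1$ bound, which proves the last claim.

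*Step 3: Proof of (5).* The condition $p>p_2$ is equivalent to $d(p-1)>p+1$. For $q$ close to $p$ we can therefore choose $s>0$ with

$$s\le p,\qquad s<d(q-1)/2,\qquad2(p-s)<q-1.$$

Then $\bar v\in L^s$, and so $\|f(\tilde u_t)\|_{L^1}\le CM(t)^{p-s}$. Using $\mathrm dt\le2M^{-q}\,\mathrm dM$, we obtain

$$\int_{t_0}^{\tilde\tau}\|f(\tilde u_t)\|_{L^1}^2\,\mathrm dt\le C\int_4^\infty M^{2(p-s)-q}\,\mathrm dM<\infty.\qquad\square$$

### B. Proof of Theorems 3(1) and 4(1)

Suppose that $\Gamma$ prevents blow-up, with solution $u$ and control $\mathfrak g$. For $P\in\{0,P_n\}$ define the following function of the path $Z$:

$$\mathcal E=\int_0^{\tilde\tau\wedge T}\big\|Pf(\tilde u_t)+\Gamma(t,P_n\tilde u_{\cdot\wedge t})\big\|^2\mathrm dt.$$

We claim that

$$\mathbb P(\tilde\tau<T,\ \mathcal E<\infty)=0.\tag{6}$$

The process $h=Pf(u)+\mathfrak g$ takes values in $S_n$, and $u=Z+\mathcal D(Qf(u)+h)$. Let $\tau_N$ be the first time at which $\int_0^t\|h_s\|^2\mathrm ds=N$, and let $\tau_N=\infty$ if there is no such time in $[0,T]$. The operator $\sigma$ is invertible on $S_n$. By Girsanov's theorem, there is therefore a measure $\mathbb P_N\sim\mathbb P$ under which

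$$Z^N=Z+\mathcal D(h\mathbf 1_{[0,\tau_N]})$$

has the law that $Z$ has under $\mathbb P$.

The solution of (4) driven by $Z^N$ agrees with $u$ on $[0,\tau_N\wedge T]$. Its blow-up time is therefore larger than $\tau_N\wedge T$. If this blow-up time is less than $T$, then $\tau_N$ precedes it, and so $\mathcal E(Z^N)\ge N$. Hence $\mathbb P(\tilde\tau<T,\mathcal E<N)=0$ for every $N$, which proves (6).

For Theorem 3(1) take $P=0$. On the event in Proposition 6, $P_n\tilde u$ stays bounded up to $\tilde\tau$. If $\Gamma$ is locally bounded, then $\mathcal E<\infty$ on this event, contradicting (6). If $\Gamma$ is bounded, then $\mathcal E$ is always finite, and the last claim of Proposition 6 gives a contradiction for every $p>1$.

For Theorem 4(1) take $P=P_n$, so that $P_n\tilde u=P_nZ$. For large $N$, the event $\{\tau_N=\infty\}$ has positive probability under $\mathbb P$, and hence under $\mathbb P_N$. On this event $P_nZ^N=P_nu$. It follows that

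$$\Big\{\int_0^T\|\Gamma(t,P_nZ_{\cdot\wedge t})\|^2\mathrm dt<\infty\Big\}$$

has positive $\mathbb P$-probability. This event depends only on $P_nZ$. By Proposition 6, it meets the event on which $\tilde\tau<T$ and (5) hold in a set of positive probability. On that set $\mathcal E<\infty$, contradicting (6). $\square$

## V. Construction of Safety Controls

We treat two cases.

- **(a)** $p\le p_1$. We put $\gamma=0$.
- **(b)** $p<p_2$. We fix $\gamma\in(0,\frac12)$ with $(p-1)(\frac d2-\gamma)<1$.

In both cases $\kappa:=1-(p-1)(\frac d2-\gamma)$ is nonnegative. It vanishes only in case (a) with $p=p_1$.

Let $[\,\cdot\,]_\gamma$ denote the Hölder seminorm in time, which is the oscillation if $\gamma=0$. Put

$$z=\sup_t\|Z_t\|_\infty+[\langle Z\rangle]_\gamma.$$

By Fernique's theorem, $z$ has Gaussian tails.

**Proposition 7.** *For every $B\ge1$ there is a control $H^B$, of the type described in Theorem 3(2) in case (a) and in Theorem 4(2) in case (b), such that the following holds for all $G\in\mathbb U_B$.*

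1. *The closed loop equation for $G+H^B$ has a unique continuous solution on $[0,T]$, and the control is pathwise bounded. If $\kappa>0$, there are $C$ and $\ell$, independent of $B$ and $G$, such that*
$$\sup_t\big(\|u_t\|_\infty+\|H^B_t\|_\infty\big)\le C(B+z)^\ell.\tag{7}$$
2. *Consider a path on which $z\le B$ and on which the solution $u^G$ for the feedback $G$ alone exists on $[0,T]$ with $f(u^G)\le B$. On this path $H^B$ vanishes.*

In particular, Proposition 7 proves Theorem 3(2).

### A. Mass controls height

Write $w=\mathcal Df(u)\ge0$ and $\mu_t=\int_0^t\langle f(u_s)\rangle\,\mathrm ds=\langle w_t\rangle$.

**Lemma 8.** *Let $L\ge1$, and let $u$ be continuous on $[0,t_*]\times\overline\Lambda$, where $t_*\le T$. If $u\le w+L$ and $[\mu]_\gamma\le L$ on $[0,t_*]$, then $w\le\Psi(L)$. Here $\Psi(L)=CL^{1/\kappa}$ if $\kappa>0$, and $\Psi(L)=e^{CL}$ if $\kappa=0$.*

*Proof.* Let $M\ge L$, and suppose that $\|w\|_\infty$ first reaches $M$ at time $s$ and $2M$ at time $t$. On $[0,t]$ we have $f(u)\le(3M)^p$. Put $\varepsilon=M/(2(3M)^p)$. Then $t-s>\varepsilon$.

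In Duhamel's formula on $[s,t]$, the value $w_s$ contributes at most $M$, and the interval $[t-\varepsilon,t]$ contributes at most $M/2$. Since $\|e^{r\Delta}\|_{L^1\to L^\infty}\le Cr^{-d/2}$ for $r\le T$, we obtain

$$\frac M2\le C\int_s^{t-\varepsilon}(t-r)^{-d/2}\,\mathrm d\mu_r.$$

A dyadic decomposition in $t-r$ bounds the right side by $CL\varepsilon^{\gamma-d/2}\le CLM^{1-\kappa}$. If $\kappa>0$, this gives $M\le CL^{1/\kappa}$.

If $\kappa=0$, the right side is at most $C\varepsilon^{-d/2}(\mu_t-\mu_s)\le CM(\mu_t-\mu_s)$. Every doubling of $\|w\|_\infty$ above $L$ thus increases $\mu$ by a fixed amount. Hence there are at most $CL$ doublings. $\square$

For the rest of this section put

$$\zeta=Z+\mathcal DG(\cdot,u),\qquad N=z+(1+T)B,\qquad R_1=100(1+T)B.$$

Then $u=\zeta+w+\mathcal DH^B$. Both $\|\zeta_t\|_\infty$ and $[\langle\zeta\rangle]_\gamma$ are at most $N$. All arguments below are pathwise.

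### B. A feedback on two modes

We prove Proposition 7 in case (a). Let $a=\langle u\rangle$ and $b=\langle u\cos x_1\rangle$.

A large value of $a$ signals that mass has been produced. Pushing $a$ down erases this signal, so we first record it in $b$. The second mode serves as a latch that keeps the downward push switched on.

Define recursively

$$U_k=\Psi(50R_k)+50R_k,\quad F_k=f(U_k+10R_k),\quad A_k=100F_kU_k,\quad R_{k+1}=100(1+T)A_k.$$

With $\chi(r)=r_+-(r-1)_+$, set $H^B=\alpha+2\beta\cos x_1$, where

$$\alpha=-\sum_{k\ge1}A_k\,\chi(b-3R_k),\qquad\beta=\sum_{k\ge1}A_k\big[\chi(a-R_k)+\chi(b-R_k)-3\chi(b-6R_k)\big].$$

We call the $k$-th summands *level $k$*. The sums are locally finite, so $H^B$ is locally Lipschitz.

The feedback vanishes when $\|u\|_\infty\le R_1$. Under the hypotheses of assertion 2 we have $\|u^G\|_\infty\le(1+2T)B<R_1$. This proves assertion 2.

For assertion 1, let $k$ be the least index with $R_k\ge10N$. We drop the index $k$ from $R,U,F,A$. Consider an interval $[0,t_*]$ on which the solution exists and

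$$a\le10R,\qquad|b|\le10R,\qquad\mu\le10R.\tag{8}$$

These inequalities hold strictly at time $0$. We show that they improve.

The levels above $k$ vanish under (8). The levels below $k$ contribute at most $3\sum_{j<k}A_j\le R/(10(1+T))$ in modulus to each of $\alpha$ and $\beta$.

Let $P_*u=a+2b\cos x_1$. Since $H^B$ takes values in the range of $P_*$,

$$u=P_*u+(I-P_*)(\zeta+w)\le a+2|b|+4N+\mu+w\le a+31R+w.$$

Lemma 8 with $L=50R$ now gives

$$u\le a+U,\qquad f(u)\le F.\tag{9}$$

The functions $\hat a=a-\langle\zeta\rangle$ and $\hat b=b-\langle\zeta\cos x_1\rangle$ start at $0$ and differ from $a$ and $b$ by at most $R/10$. They are continuously differentiable, with

$$\hat a'=\langle f(u)\rangle+\alpha,\qquad\hat b'=-\hat b+\langle f(u)\cos x_1\rangle+\beta.$$

In each equation, the terms other than level $k$ have total modulus at most $12R+F\le A/2$. Let $t_1$ be the first time at which $\hat b=2R$, if there is one.

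*Before $t_1$.* Here $b<3R$. Level $k$ therefore contributes nothing to $\alpha$ and a nonnegative amount to $\beta$. Hence

$$a\ge\mu-R/5,\qquad\hat b\ge-\mu-R/10.$$

Once $\mu\ge2R$, we have $a\ge R+1$, and so $\hat b'\ge A/2$. This can last for a time of at most $26R/A$ before $\hat b$ reaches $2R$. By (9), $\mu\le2R+1$ up to $t_1$.

*After $t_1$.* If $2R\le\hat b\le5R$, then $\hat b'\ge A/2$. If $\hat b=7R$, then $\hat b'\le-A/2$. Thus $\hat b$ stays in $[2R,7R]$, and it stays above $5R$ from time $t_1+6R/A$ on.

From that time on, $\hat a'\le-A/2$. After a further time $2(12R+U)/A$, we have $a\le-U-1$ permanently, and (9) gives $f(u)=0$. The total time needed is at most $3U/A$. Therefore $\mu$ increases by at most $3FU/A\le1$ after $t_1$.

Altogether $\mu\le3R$ and $|b|\le8R$. Since $\alpha\le0$, we also have $a\le\mu+R/10\le4R$. By continuity, (8) holds on the whole interval of existence. Consequently

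$$\|H^B\|_\infty\le14A,\qquad-N-14TA\le u\le U+10R,$$

and the solution is global.

Finally, either $k=1$ or $R_{k-1}<10N$. If $\kappa>0$, all the recursively defined constants are bounded by fixed powers of their predecessors. This gives (7). $\square$

### C. A control with memory on one mode

We prove Proposition 7 in case (b). The control $H^B$ is constant in space. The controller can compute

$$o_t=\langle u_t\rangle-\int_0^tH^B_s\,\mathrm ds=\langle\zeta_t\rangle+\mu_t.$$

Let $\mathcal N_t$ be the $\gamma$-Hölder seminorm of $o$ on $[0,t]$. It is continuous in $t$, because $o$ is Hölder continuous with a larger exponent on compact subintervals of the interval of existence. Define

$$R_k=4^{k-1}R_1,\quad U_k=\Psi(5R_k)+R_k,\quad F_k=f(U_k),\quad A_k=(U_k+1)F_k^2.$$

Let $\tau_k=\inf\{t:\mathcal N_t\ge R_k\}$. Put $H^B_t=-A_k$ for $\tau_k<t\le\tau_{k+1}$, and $H^B_t=0$ otherwise. This defines $H^B$ recursively as a Borel functional of the past of $\langle u\rangle$. The closed loop equation is solved successively between the switching times.

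Under the hypotheses of assertion 2 we have $\mathcal N_T\le N+(1+T)B<R_1$, so the control is never activated.

For assertion 1, again let $k$ be the least index with $R_k\ge10N$. Up to $\tau_{k+1}$ we have $[\mu]_\gamma\le5R_k$. Since $H^B\le0$, we also have $u\le w+R_k$. Lemma 8 gives

$$u_t\le U_k-A_k(t-\tau_k)_+,\qquad f(u)\le F_k.$$

In particular, $f(u)$ vanishes from time $\tau_k+F_k^{-2}$ on.

The function $\mu_{t\wedge\tau_k}$ has seminorm at most $R_k+N$. The remainder $\mu_t-\mu_{t\wedge\tau_k}$ has seminorm at most $F_k\cdot F_k^{-2(1-\gamma)}\le1$. Therefore

$$\mathcal N_t\le R_k+2N+1<R_{k+1},$$

and $\tau_{k+1}$ is never reached. It follows that $|H^B|\le A_k$ and $-N-TA_k\le u\le U_k$. Since $R_k\le\max\{R_1,40N\}$, we obtain global existence and (7). $\square$

## VI. Approximation of the Optimal Cost

### A. Regular controls are nearly optimal

A control of finite cost may let the solution come very close to blow-up. We first show that little is gained by this. Let $\Pi_n$ be the tensor product Fejér mean with range in $S_n$. It is a contraction on $L^2$ and on $L^\infty$, and it converges strongly to the identity on $L^2$ and on $C(\overline\Lambda)$.

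**Proposition 9.** *Let $p>1$ and $\varepsilon>0$. There are $n$ and a bounded Lipschitz map $\hat h:[0,T]\times S_n\to S_n$ with the following property. If $\hat u=Z+\mathcal D\hat h(\cdot,P_n\hat u)$, then the control $\hat{\mathfrak g}=\hat h(\cdot,P_n\hat u)-f(\hat u)$ satisfies $J(\hat{\mathfrak g})\le J^*+\varepsilon$.*

*Proof. Step 1: Bounding the state from above.* Let $\mathfrak g\in\mathbb A$ have finite cost and solution $u$, and put $v=u-Z$. For $\theta\in(0,1)$ and $K\ge1$ define

$$\tilde{\mathfrak g}=\theta\min\{\mathfrak g,K\}-(1-\theta)f(Z).$$

Fix $\lambda\in(1,\theta^{1-p})$ and set $c_0=(\theta^{1-p}-\lambda)^{1/(p-1)}$. Let $L=C_0(1+z)$, where $C_0$ is a large deterministic constant depending on $\theta,\lambda,K$ and $p$. Define

$$\phi(r)=\begin{cases}\theta r,&r\le c_0L,\\(\lambda r^{1-p}+L^{1-p})^{-1/(p-1)},&r>c_0L.\end{cases}$$

This function is continuous, increasing and concave, and $\phi(r)\le\min\{\theta r,L\}$. For $r>c_0L$ it satisfies $\phi'(r)=\lambda(\phi(r)/r)^p\le\theta$. Taking the left derivative at the kink, we claim that

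$$\phi'(v)\big(f(v+Z)+\mathfrak g\big)\ge f(\phi(v)+Z)+\tilde{\mathfrak g}.\tag{10}$$

Where $v\le c_0L$, this follows from the convexity inequality

$$f(\theta v+Z)\le\theta f(v+Z)+(1-\theta)f(Z).$$

Where $v>c_0L$, we have $\phi(v)\ge\theta c_0L$. Since $\lambda>1$, for large $C_0$ we get

$$\phi'(v)f(v+Z)=\lambda\phi(v)^p(1+Z/v)^p\ge f(\phi(v)+Z)+K.$$

Also $\phi'(v)\mathfrak g\ge\theta\min\{\mathfrak g,0\}\ge\tilde{\mathfrak g}-K$. This proves (10).

Almost surely $v\in H^1(0,T;L^2)\cap L^2(0,T;H^2)$. By concavity, $(\partial_t-\Delta)\phi(v)\ge\phi'(v)(\partial_t-\Delta)v$ in the weak sense. Hence (10) shows that $Z+\phi(v)$ is a pathwise supersolution of (1) with control $\tilde{\mathfrak g}$.

Solve this equation in $L^2$ with the globally Lipschitz source $f(\cdot\wedge j)\le f$. By comparison, the solutions lie below $Z+\phi(v)\le z+L$. They are therefore independent of $j$ for $j\ge z+L$. Their limit $u^\theta$ is adapted, solves $u^\theta=Z+\mathcal D(f(u^\theta)+\tilde{\mathfrak g})$, and satisfies

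$$Z-\mathcal D(|\mathfrak g|+f(Z))\le u^\theta\le\min\{z+L,\ \max\{u,Z\}\}.\tag{11}$$

Now let $\theta\to1$ and $K\to\infty$. Then $\tilde{\mathfrak g}\to\mathfrak g$ in $L^2$, both pathwise and in mean square. On each path, $f$ is Lipschitz on the half-line below $\sup\max\{u,Z\}$. Gronwall's lemma thus gives $u^\theta\to u$ in $C([0,T];L^2)$ almost surely.

By (A3) and $J(\mathfrak g)<\infty$, the bounds in (11) provide square integrable majorants, including at time $T$. The cost of the pair $(u^\theta,\tilde{\mathfrak g})$ therefore converges to $J(\mathfrak g)$.

*Step 2: Bounding the total drift.* For a square integrable progressively measurable $h$, put $u^h=Z+\mathcal Dh$. Let $I(h)$ be the cost (2) of the state $u^h$ and the control $h-f(u^h)$.

The pair from Step 1 corresponds to $h=f(u^\theta)+\tilde{\mathfrak g}$, and (11) gives $h\le C(1+z)^p$. Let $h^j$ be the truncation of $h$ at $\pm j$. Then $u^{h^j}\le C(1+z)^p$ uniformly in $j$, so $f(u^{h^j})$ has a square integrable majorant. It follows that $I(h^j)\to I(h)$. In the same way, $I(\Pi_nh^j)\to I(h^j)$ as $n\to\infty$.

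Hence $I(h)\le J^*+\varepsilon/2$ for some $h$ with values in a compact convex set of the form

$$\mathcal C=\{\phi\in S_{n_0}:\|\phi\|_\infty\le K\}.$$

*Step 3: Passing to a feedback.* Let $n\ge n_0$ and $y=P_nu^h$. Then $u^h-y=Z-P_nZ$, which tends to zero uniformly and in all moments as $n\to\infty$. Let $I_n(h)$ be the cost of the state $y$ and the control $h-f(y)$. Since $|u^h|\le z+KT$, we have $I_n-I\to0$ uniformly over all $\mathcal C$-valued processes. Fix $n$ so that the difference is at most $\varepsilon/8$.

The process $y$ solves $\mathrm dy=(\Delta y+h)\,\mathrm dt+P_n\sigma\,\mathrm dW$. We use the following form of the mimicking theorem [13, Corollary 3.7]. If a finite dimensional Itô process $y$ has a constant diffusion matrix and a drift $b$ with $\mathbb E\int_0^T|b_t|\,\mathrm dt<\infty$, then the equation with drift $\mathbb E[b_t\mid y_t=\cdot\,]$ has a weak solution with the same one-time distributions.

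Thus the Borel map $\bar h(t,\cdot)=\mathbb E[h_t\mid y_t=\cdot\,]$, which takes values in $\mathcal C$, reproduces the distributions of $y_t$. By Jensen's inequality, the cost $I_n$ of the feedback $\bar h$ is at most $I_n(h)$.

By Girsanov's theorem, the closed loop law for $\bar h$ is obtained from that of $P_nZ$ through the density

$$\exp\Big(\int_0^T\big(\sigma^{-1}\bar h(t,P_nZ_t),\mathrm dW_t\big)_{L^2}-\frac12\int_0^T\|\sigma^{-1}\bar h(t,P_nZ_t)\|^2\mathrm dt\Big).$$

Mollifications of $\bar h$ are Lipschitz, take values in $\mathcal C$, and converge almost everywhere. Since $P_nZ_t$ has a Lebesgue density for $t>0$, the corresponding Girsanov densities converge in $L^2(\Omega)$. The costs $I_n$ then converge as well. A sufficiently fine mollification is the required map $\hat h$. $\square$

### B. Proof of Theorems 3(3) and 4(2)

In both cases $\kappa>0$. Take $\hat h$, $\hat u$ and $\hat{\mathfrak g}$ from Proposition 9, and let $K$ bound $\|\hat h\|_\infty$. For $\varrho\ge1$ put $B=K+\varrho^p+1$. For $j\ge n$ define

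$$G_j^0(t,u)=\hat h(t,P_nu)-\Pi_jf\big((\Pi_ju)\wedge\varrho\big).$$

This feedback depends only on $P_ju$ and is bounded by $B-1$. It is Lipschitz in the supremum norm, uniformly in $j$.

One-layer networks with a continuous non-polynomial activation are uniformly dense in the continuous functions on compact sets [14]. We apply this on an $L^2$ ball of $S_j$ with radius at least $\pi^{d/2}\varrho$, and compose with the cutoff onto that ball. This yields $G_j\in\mathbb U_B$ with

$$\|G_j(t,u)-G_j^0(t,u)\|_\infty\le1/j\qquad\text{whenever }\|u\|_\infty\le\varrho.$$

On the event $\Omega_\varrho=\{z\le\varrho-KT-1\}$ we have $\|\hat u\|_\infty\le\varrho-1$. There $G^0_j(t,\hat u_t)\to\hat{\mathfrak g}_t$ uniformly in $(t,x)$. Apply Gronwall's lemma up to the first time at which $\|u^{G_j}\|_\infty=\varrho$. It shows that this time is not reached for large $j$, and that, uniformly,

$$u^{G_j}\to\hat u,\qquad G_j(\cdot,u^{G_j})\to\hat{\mathfrak g}.$$

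By Proposition 7(2), $H^B$ vanishes on such a path for large $j$. On $\Omega_\varrho$, the pathwise cost of $G_j+H^B$ therefore converges to that of $\hat{\mathfrak g}$.

By (7), the pathwise cost is always at most $C(B+z)^{2\ell}$. In particular, $G_j+H^B$ is admissible. Dominated convergence on $\Omega_\varrho$ gives

$$\limsup_{j\to\infty}J(G_j+H^B)\le J^*+\varepsilon+C\,\mathbb E\big[(K+\varrho^p+1+z)^{2\ell}\,\mathbf 1_{\{z>\varrho-KT-1\}}\big].$$

The last term tends to zero as $\varrho\to\infty$, because $z$ has Gaussian tails. Since $\varepsilon$ was arbitrary, (3) follows. $\square$

## VII. Conclusion and Outlook

For the class (A1)–(A3), the universal approximation theorem of [1] extends to all $p<1+2/d$ once a feedback on two modes is added to the networks. For $p>1+2/d$ it fails for every family of locally bounded finitely based controls. Reading the Hölder regularity of the observed path moves the threshold to $1+2/(d-1)$, and no other use of the observations moves it further.

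Two endpoint questions remain open here. At $p=p_1$ we prevent blow-up by a feedback, but we do not show that its expected cost is finite. At $p=p_2$ we do not decide whether memory suffices. We also give no rate in (3) and no quantitative lower bound on the probability of blow-up. Sources that are superlinear in both directions need other ideas, since our safety controls switch the reaction off by pushing the solution down.

## Appendix: Proof of Lemma 5

Put $u=v+\zeta$. Since $f\ge0$, we have $v\ge\min\varphi_\delta>0$. All constants below may depend on $K$ but not on $\delta$. The maximum principle is applied on the torus.

*Step 1: The spatial profile.* Fix $i$. The function $r=-\partial_iv/\sin x_i$ extends to a smooth even function. Let

$$\mathcal P=\partial_t-\Delta-2\cot x_i\,\partial_i.$$

On even functions, $\cot x_i\,\partial_i$ is understood as $\partial_i^2$ where $\sin x_i=0$. Since $\partial_i\zeta$ vanishes there, $|\partial_i\zeta|\le2K|\sin x_i|$. Differentiating the equation gives

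$$\mathcal Pr\ge-r+f'(u)(r-2K),\qquad\mathcal P(v^q)\le qv^{q-1}f(u)+2qv^{q-1}|r|.$$

Consider $Y=r-v^q+A(t)$, where $A(t)=1+C_1t$ and $t\le1/C_1$. Initially $r=\varphi_\delta^q$, so $Y=1$.

At a first zero of $Y$ we would have $\mathcal PY\le0$. At such a point $r=v^q-A$ with $1\le A\le2$, and therefore

$$\mathcal PY\ge C_1-v^q+f'(u)(v^q-2-2K)-qv^{q-1}f(u)-2qv^{q-1}(v^q+2).$$

As $v\to\infty$, uniformly for $|u-v|\le K$, the terms after $C_1$ equal $(p-q+o(1))\,v^{p+q-1}$. They are therefore bounded below on $v>0$. For large $C_1$ we get a contradiction. Thus

$$-\partial_iv\ge(v^q-2)\sin x_i\qquad\text{on }[0,\pi]^d,\quad t\le1/C_1.$$

Suppose that $v(t,x)>4$, and follow the segment from $x$ to $0$. Along it $v$ does not decrease, so $v^q-2\ge v^q/2$ throughout. Integration gives

$$v(t,x)^{1-q}\ge M(t)^{1-q}+\tfrac{q-1}2\rho(x).\tag{12}$$

*Step 2: The growth of the spike.* Let $\Phi_0(v)=v^p-v^q$. Since $q>p-1$, there are $V\ge K+1$ and $c>0$ such that

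$$0\le\Phi_0''(v)\le f''(u)-cv^{q-2}\qquad\text{for }v\ge V,\ |u-v|\le K.$$

Choose $\Phi\in C^2(\mathbb R)$ with $\Phi=\Phi_0$ on $[V+1,\infty)$, $0\le\Phi''\le\Phi_0''$ on $[V,V+1]$, and $\Phi''=0$ below $V$.

We have $\Delta\varphi_\delta\ge-d\varphi_\delta^q$. Hence there is $A_0$, independent of $\delta$, such that $\Delta\varphi_\delta+\Phi(\varphi_\delta)+A_0>0$. Now consider

$$Y=\Delta v+\Phi(v)+A_0+C_2t,\qquad t\le1/C_2.$$

It satisfies

$$(\partial_t-\Delta)Y=C_2+\big[f'(u)(\Delta v+\Delta\zeta)+\Phi'(v)f(u)\big]+\big[f''(u)|\nabla u|^2-\Phi''(v)|\nabla v|^2\big].$$

The second bracket is nonnegative for $v\le V$, because $f$ is convex. For $v>V$ we use the elementary inequality

$$\alpha|\xi+\eta|^2-\beta|\xi|^2\ge-\frac{\alpha\beta}{\alpha-\beta}|\eta|^2\qquad(\alpha>\beta\ge0).$$

It bounds the second bracket below by $-Cv^{2p-q-2}$.

At a zero of $Y$ we have $\Delta v=-\Phi(v)+O(1)$. The first bracket is then bounded for bounded $v$. As $v\to\infty$, it equals

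$$u^{p-1}\big(u\Phi_0'(v)-p\Phi_0(v)+O(1)\big)=(p-q+o(1))\,v^{p+q-1}.$$

Since $2p-q-2<p+q-1$, the sum of the two brackets is bounded below at every zero of $Y$. For large $C_2$, the function $Y$ therefore has no first zero, and $Y>0$.

At $x=0$ this gives, for large $M$,

$$\dot M\ge f(M+\zeta(t,0))-\Phi(M)-A_0-1=M^q-O(M^{p-1})\ge M^q/2.$$

Choose $\delta_K$ so small that $3\delta_K/(q-1)\le\min\{1/C_1,1/C_2\}$, and that $M(0)=\delta^{-1/(q-1)}$ exceeds $4$ and lies in this range of large $M$. Then $M$ is increasing and $\dot M\ge M^q/2$ on $[0,t_*]$. The bounds on $v$ follow from (12). $\square$
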